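# Optimal Variable-to-Variable Codes: Polynomial Time for Almost Every Fixed Memoryless Source, NP-Completeness in General

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an algorithm that constructs a minimum-redundancy variable-to-variable code with at most $M$ words for a memoryless source. The algorithm is exact for every source. For each fixed source outside a countable set, it takes $O(M^{3.5})$ arithmetic operations. It is polynomial in $M$ for each fixed source outside a smaller, explicit family of rational sources. For each source in that family, we approximate the minimum redundancy within a factor $1+\varepsilon$ in time polynomial in $M$ and $1/\varepsilon$. When the source, including its alphabet, is part of the input, we prove that the problem is NP-complete and that the optimal rate has a fully polynomial approximation scheme.

## I. Introduction

Consider a memoryless source over an alphabet $A$ of $m\ge2$ letters, with positive probabilities $p(a)$ and entropy $\mathcal H$. Write $p(w)$ for the probability of a string $w$ and $|w|$ for its length. Logarithms are binary.

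A *dictionary* $W$ is the set of leaves, or *words*, of a finite tree of strings in which the root and every other internal node have all $m$ children. A *variable-to-variable (V2V) code* $C=(W,l)$ assigns to the words positive integer codeword lengths with Kraft sum $\sum_w2^{-l(w)}\le1$. Its rate is

$$\rho(C)=\frac{\mathcal L(C)}{\mathcal D(C)},\qquad \mathcal L(C)=\sum_{w\in W}p(w)l(w),\qquad \mathcal D(C)=\sum_{w\in W}p(w)|w|,$$

and its redundancy is $\rho(C)-\mathcal H$. Given $M\ge m$, let $\rho^*$ be the least rate of a code with at most $M$ words. Such a code is *optimal* if it attains $\rho^*$.

Huffman's algorithm [1] finds the best lengths for a given dictionary, and Tunstall's [2] finds the best dictionary for codewords of equal length. Optimizing both together has remained an open problem. Khodak [3] showed that redundancy $O(\mathcal D^{-5/3})$ is attainable. Fabris [4] gave a greedy construction in 1992, and further constructions without an optimality guarantee appear in [5], [6]. Kirchhoffer et al. [7] reduce the number of candidates in an exhaustive search. Blanes et al. [8] bound the redundancy of Huffman codes with partly known probabilities, chiefly in order to prune that search, and recall Fabris's suspicion that it cannot be avoided. In 2026, Merhav [9, Sec. 2.5] still reports that no counterpart of the Huffman and Tunstall algorithms is known.

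The main contribution of this paper is an exact algorithm that runs in time polynomial in $M$ for every fixed source outside an explicit countable family (Theorem 3). For all but countably many sources the time is $O(M^{3.5})$, with a constant that depends on the source.

The algorithm is a dynamic program whose cost is polynomial in $M$ and in the reciprocal of the smallest word probability. The difficulty is that this probability could be exponentially small. We show that every dictionary contains two fairly probable words at which a bounded number of extra nodes would improve the code. An optimal code therefore cannot spend nodes on very improbable words.

A second contribution settles the case in which the source and its alphabet are part of the input. The problem is then NP-complete (Theorem 4), but has a fully polynomial approximation scheme (Corollary 1).

Several tools are borrowed. These are the Fibonacci argument for Huffman lengths [10], the left-to-right treatment of tree knapsacks [11], and Dinkelbach's iteration [12], whose analysis follows an idea of Goemans used in [13]. Lemma 5 uses the idea of [3], [6] of choosing words whose self-information is nearly an integer.

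### A. Notation

Time is counted in arithmetic operations and comparisons. For rational probabilities, all polynomial bounds also give polynomial bit complexity. We write $p_{\min}$ and $p_{\max}$ for the extreme letter probabilities.

A dictionary with $J$ internal nodes has $1+J(m-1)$ words, each of length at most $J$. If $f(w)$ is the sum of $f(a)$ over the letters of $w$, then

$$\sum_{w\in W}p(w)f(w)=\mathcal D\sum_{a\in A}p(a)f(a),\tag{1}$$

because splitting a leaf changes both sides equally. In particular,

$$\mathcal L-\mathcal H\mathcal D=\sum_{w\in W}p(w)\log\frac{p(w)}{2^{-l(w)}}\ge0.\tag{2}$$

Section II introduces a lower bound on $\rho^*$, and Section III turns it into an algorithm. Section IV bounds the running time, and Section V proves hardness. Examples and conclusions follow in Sections VI and VII.

## II. A Lower Bound on the Optimal Rate

Fix $0<\eta\le1$. A string is *heavy* if its probability is at least $\eta$, and *light* otherwise. The bound is obtained by not charging for light words.

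**Definition 1 (Relaxed Rate).** A code is *$\eta$-admissible* if it has at most $M$ words and all its internal nodes are heavy. Put

$$\mathcal L_\eta(C)=\sum_{w\in W\text{ heavy}}p(w)l(w),\qquad \rho_\eta=\min_{C\ \eta\text{-admissible}}\frac{\mathcal L_\eta(C)}{\mathcal D(C)}.$$

A code attaining this minimum is *$\eta$-optimal*.

**Definition 2 (Normal Code).** Let $\ell=\lceil1+1.45\log(1/\eta)\rceil$ and $\ell'=\ell+\lceil\log M\rceil$. An $\eta$-admissible code is *normal* if $l(w)\le\ell$ for heavy words and $l(w)=\ell'$ for light words.

**Theorem 1.** *A normal $\eta$-optimal code exists, and every such code $C$ satisfies*

$$\rho_\eta\le\rho^*\le\rho(C)\le\rho_\eta+M\eta\ell'.\tag{3}$$

*If $C$ has no light word, then it is optimal.*

One lemma is needed before the proof.

**Lemma 1.** *Resetting the codeword lengths of all light words of an $\eta$-optimal code to $\ell'$ gives a normal $\eta$-optimal code.*

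*Proof.* Realize the lengths by a binary code tree, and weigh each node by the total probability of the heavy words at or below it. Let $w$ be heavy, and let $g_j$ be the weight of its ancestor at depth $j$.

For $1\le j<l(w)$, interchange the subtree at the depth-$(j+1)$ ancestor with the possibly empty subtree at the sibling of the depth-$j$ ancestor. This changes $\mathcal L_\eta$ by $g_{j-1}-g_j-g_{j+1}$, so $g_{j-1}\ge g_j+g_{j+1}$. Since $g_{l(w)-1}\ge g_{l(w)}\ge\eta$, induction gives $1\ge\phi^{l(w)-1}\eta$, where $\phi$ is the golden ratio. As $1/\log\phi<1.45$, we obtain $l(w)\le\ell$.

If there is a light word, the Kraft sum of the heavy words is less than $1$, and hence at most $1-2^{-\ell}$. This leaves room for $M$ codewords of length $\ell'$. ∎

*Proof of Theorem 1.* Existence follows from Lemma 1. Light words have total probability at most $M\eta$, so

$$\mathcal L(C)\le\mathcal L_\eta(C)+M\eta\ell'.\tag{4}$$

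Since $\mathcal D\ge1$, this gives the last inequality in (3).

For the first, take an optimal code $C^*$ and define its *truncation* $C'$. Cut each word at its shortest light prefix, if it has one. Each resulting light word $z$ takes the codeword of one of the words $zv$ cut to it. Then $C'$ is $\eta$-admissible. For each such $z$, the original lengths satisfy

$$\sum_vp(v)l(zv)\ge\rho^*\sum_vp(v)|v|.$$

This is trivial if $z$ was already a word. Otherwise it holds because the suffixes $v$, with lengths $l(zv)$, form a V2V code with at most $M$ words. Multiplying by $p(z)$ and summing gives

$$\mathcal L_\eta(C')\le\mathcal L(C^*)-\rho^*\big(\mathcal D(C^*)-\mathcal D(C')\big)=\rho^*\mathcal D(C').\tag{5}$$

Thus $\rho_\eta\le\rho^*$. Finally, if $C$ has no light word, then $\rho(C)=\rho_\eta\le\rho^*$. ∎

## III. Construction of Optimal Codes

Let $\mathcal T$ be the set of nonempty strings of length less than $M$ whose parent is heavy. It contains every word of every $\eta$-admissible code. Let $h$ be the greatest length in $\mathcal T$, and let $\nu$ be the number of distinct probabilities in $\mathcal T$. There are at most $1/\eta$ heavy strings of each length, so $\nu\le|\mathcal T|\le mh/\eta$. Also,

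$$h\le1+\frac{\log\eta}{\log p_{\max}},\qquad \nu\le(h+1)^m.\tag{6}$$

**Theorem 2.** *A normal $\eta$-optimal code can be found by*

$$O\big(\nu h\log(2h)\log(\nu M(\ell+h))\big)$$

*shortest-path computations in an acyclic graph of size $O(mh\ell M\eta^{-2.45})$.*

The next two subsections contain the proof.

### A. Codes as Paths

We first minimize $\mathcal L_\eta-r\mathcal D$ over normal codes for a given $r$. Order $\mathcal T$ lexicographically, and let $a_1$ be the first letter. Let $w^+$ be the first string after $w$ that does not extend $w$, or the symbol $\bot$ if there is none.

A state is a tuple $(w,n,b,e)$, with $w\in\mathcal T\cup\{\bot\}$, integers $0\le n\le M$ and $0\le b\le2^\ell$, and $e\in\{0,1\}$. Here $n$ counts the words already chosen, $b2^{-\ell}$ is the Kraft sum of the heavy ones, and $e$ records whether any is light. For $w\ne\bot$, the following arcs leave the state whenever their targets are states.

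| Decision at $w$ | Target | Cost |
|---|---|---|
| Internal node | $(wa_1,n,b,e)$ | $0$ |
| Heavy word, $1\le l\le\ell$ | $(w^+,n+1,b+2^{\ell-l},e)$ | $p(w)(l-r\lvert w\rvert)$ |
| Light word | $(w^+,n+1,b,1)$ | $-rp(w)\lvert w\rvert$ |

Consider paths from $(a_1,0,0,0)$ to states $(\bot,n,b,e)$ with $b+e\le2^\ell$. These are exactly the depth-first traversals of normal codes, and the cost of a path is $\mathcal L_\eta-r\mathcal D$. The graph is acyclic because $w$ always advances. Its size is $O(|\mathcal T|M2^\ell\ell)$, and $2^\ell\le4\eta^{-1.45}$.

### B. Minimizing the Ratio

Let $C_0$ be a shortest path for $r=0$. Given $C_i$, put $r_i=\mathcal L_\eta(C_i)/\mathcal D(C_i)$, and let $C_{i+1}$ be a shortest path for $r=r_i$. Its cost is zero exactly when $r_i=\rho_\eta$, and we then stop.

Comparing $C_{i+1}$ with a normal $\eta$-optimal code $C$ gives

$$(r_i-r_{i+1})\mathcal D(C_{i+1})\ge(r_i-\rho_\eta)\mathcal D(C).$$

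Since $1\le\mathcal D\le h$, it follows that $r_{i+1}-\rho_\eta\le(1-1/h)(r_i-\rho_\eta)$. Hence the quantity

$$\Delta_i=\mathcal L_\eta(C_i)-\rho_\eta\mathcal D(C_i)$$

is at least halved every $\lceil h\ln(2h)\rceil$ iterations.

Suppose that $t$ of the $\Delta_i$ are positive, each at most half the preceding one. Their $2^t$ subset sums are then distinct. But each $\Delta_i$ is a combination of the $2\nu$ numbers $p(w)$ and $-\rho_\eta p(w)$, with integer coefficients between $0$ and $M(\ell+h)$. Therefore

$$2^t\le\big(1+tM(\ell+h)\big)^{2\nu},$$

so $t=O(\nu\log(\nu M(\ell+h)))$. This proves Theorem 2. ∎

### C. Algorithm

**Algorithm 1.** Let a source and $M\ge m$ be given.

1. Set $\eta\gets1/2$.
2. Find a normal $\eta$-optimal code $C$ by Theorem 2.
3. If $C$ has a light word, set $\eta\gets\eta/2$ and go to step 2.
4. Output $C$.

The algorithm stops at the latest when $\eta\le p_{\min}^M$, and its output is optimal by Theorem 1. It can also be interrupted early.

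**Corollary 1.** *Given any rational source, $M\ge m$ and $0<\varepsilon\le1$, a code with at most $M$ words and rate at most $\min\{\rho^*+\varepsilon,(1+\varepsilon)\rho^*\}$ can be found in time polynomial in $M$, $1/\varepsilon$ and the description length of the source.*

*Proof.* Run step 2 with the largest power of two $\eta\le1$ for which $M\eta\ell'\le\varepsilon/2$. Then $1/\eta$, $h$ and $\nu$ are polynomially bounded. The additive bound follows from (3). Since $\mathcal L(C)\ge1$, (4) gives $(1-\varepsilon/2)\rho(C)\le\rho_\eta\le\rho^*$, which implies the multiplicative bound. ∎

## IV. Polynomial Running Time

In this section the source is fixed, and implied constants may depend on it. The *phase* of a string is $\theta(w)=\log p(w)\bmod1$. Two strings have the same phase exactly when the ratio of their probabilities is an integer power of two.

**Definition 3 (Exceptional Source).** A source is *exceptional* if all its letters have the same phase, apart from at most one letter of phase zero.

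**Definition 4 (Generic Source).** A source is *generic* if $1$, $\log p(a)$ and $\log p(b)$ are linearly independent over $\mathbb Q$ for some letters $a,b$.

Exceptional sources are not generic. They are rational, since their probabilities add up to $1$.

Only countably many sources are not generic. Indeed, such a source has $\log p(a)=\alpha_a+\beta_ax$ for some real $x$ and rationals $\alpha_a,\beta_a$. Unless all $\beta_a$ vanish, strict convexity allows at most two solutions of $\sum_a2^{\alpha_a+\beta_ax}=1$.

**Theorem 3.** *Fix a source that is not exceptional. Let $\sigma>1$ if it is generic, and $\sigma>3\log(1/p_{\min})$ otherwise.*

*(a) For all sufficiently large $M$, every word of every optimal code has probability at least $M^{-\sigma}$.*

*(b) Algorithm 1 finds an optimal code in time $M^{1+2.45\sigma}(\log M)^{O(1)}$. For a generic source, its time is therefore $O(M^{3.5})$.*

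We first find a fairly probable pair of words with different phases. We then show that such a pair can always be improved.

### A. Finding a Mismatched Pair

A source is *dyadic* if all its letters have phase zero. Dyadic sources are exceptional.

**Lemma 2.** *A source that is not dyadic has a letter of irrational phase.*

*Proof.* Otherwise $p(a)=2^{-j_a}2^{r_a/q}$ with integers $j_a$ and $0\le r_a<q$. The numbers $2^{r/q}$, $0\le r<q$, are linearly independent over $\mathbb Q$, since $x^q-2$ is irreducible. Thus $\sum_ap(a)=1$ forces every $r_a$ to vanish. ∎

For $t\in\mathbb R/\mathbb Z$, let $V_k(t)$ be the set of strings of length $k$ that have no nonempty prefix of phase $t$. A string counts as a prefix of itself.

**Lemma 3.** *Suppose that the source is not exceptional and $s=1/(3\log(1/p_{\min}))$, or that it is generic and $0<s<1$. Then there is $k\ge1$ such that*

$$\sum_{x\in V_k(t)}p(x)^s\ge1\qquad\text{for every }t.\tag{7}$$

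*Proof.* In the first case take $k=3$. Each term is at least $1/2$, so it suffices to show that $|V_3(t)|\ge2$.

The letters do not all have the same phase. Hence every member of $V_j(t)$, for $j\ge0$, extends to a member of $V_{j+1}(t)$. In particular $V_3(t)$ is nonempty. Suppose that it consists of one string $abc$. Then:

- all letters other than $a$ have phase $t$;
- all letters other than $b$ have phase $t-\theta(a)$;
- all letters other than $c$ have phase $t-\theta(a)-\theta(b)$.

If some letter differs from both $a$ and $b$, then $\theta(a)=0$ and the source is exceptional. If some letter differs from both $b$ and $c$, then $\theta(b)=0$, with the same conclusion. Otherwise $A=\{a,b\}$ and $c=a$. The three conditions then give $\theta(b)=2\theta(a)=-\theta(a)$. Both phases are rational, so the source is dyadic by Lemma 2. Each alternative is a contradiction.

Now let the source be generic. Consider the $\mathbb Q$-linear maps $\chi$ from the rational span of $1$ and the $\log p(a)$ into $\mathbb R$ that satisfy $\chi(1)=0$. They form a real vector space of dimension at least two. Hence some nonzero $\chi$ satisfies $\sum_ap(a)\chi(\log p(a))=0$. For a random source string,

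$$S_j=\chi(\log p(x_1\cdots x_j))$$

is a nondegenerate random walk with mean zero and bounded steps. By the central limit theorem, $\Pr(S_k>0)\ge1/3$ for large $k$.

We use the classical cyclic-shift argument [14]. If $S_k>0$, the rotation starting just after the last minimum of $S_0,\dots,S_{k-1}$ has all partial sums positive. Thus $S_1,\dots,S_k$ are all positive with probability at least $1/(3k)$. Likewise, they are all negative with probability at least $1/(3k)$.

All strings of phase $t$ have the same value of $\chi(\log p(\cdot))$, so one of these two events avoids phase $t$. The sum in (7) is therefore at least $p_{\max}^{-(1-s)k}/(3k)$, which exceeds $1$ for large $k$. ∎

**Definition 5 (Mismatched Pair).** Two words $wu$ and $wv$ of a dictionary form a *$k$-mismatched pair at $w$* if $|u|,|v|\le k$ and $\theta(u)\ne\theta(v)$.

**Lemma 4.** *If (7) holds, every dictionary with at most $M$ words has a $k$-mismatched pair at a node $w$ with $p(w)\ge M^{-1/s}$.*

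*Proof.* Suppose that an internal node $w$ has no such pair. Then there is $t$ such that $\theta(u)=t$ for all words $wu$ with $|u|\le k$. For $x\in V_k(t)$, the path from $w$ to $wx$ meets no word, so $wx$ is an internal node.

Start with the set containing only the root. Repeatedly replace a member $w$ that has no $k$-mismatched pair by these nodes $wx$. The set remains prefix-free, and by (7) the sum of $p(\cdot)^s$ over it never decreases. The tree is finite, so the process ends. At that point there are at most $M$ members, each has a $k$-mismatched pair, and one of them satisfies $p(w)^s\ge1/M$. ∎

### B. Improving a Mismatched Pair

The next lemma says that a subtree of bounded depth can imitate a codeword of any real length $t\ge0$.

**Lemma 5.** *Let the source be non-dyadic and let $\delta>0$. There is $N$ such that, for every real $t\ge0$, some code $(V,l)$ with words of at most $N$ letters satisfies*

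$$\sum_{v\in V}2^{-l(v)}\le2^{-t},\qquad \mathcal L-\mathcal H\mathcal D\le t+\delta.$$

*Proof.* Put $l(v)=\lceil t-\log p(v)\rceil$, and call $l(v)-t+\log p(v)\in[0,1)$ the rounding loss. End a word at the first nonempty prefix with loss less than $\delta/2$, or after $N$ letters if there is none. The Kraft bound is immediate. By (2), it remains to bound the mean loss by $\delta$.

Let $a$ have irrational phase. Its multiples are dense modulo $1$. Hence there is $n_0$, independent of $t$ and $v$, such that one of $va,\dots,va^{n_0}$ has loss less than $\delta/2$. For $N=jn_0$, the words with loss at least $\delta/2$ have total probability at most $(1-p(a)^{n_0})^j$. Choose $j$ to make this at most $\delta/2$. ∎

**Lemma 6.** *For a non-dyadic source and any $k$, there are $\delta>0$ and $N$ with the following property. In any code, a $k$-mismatched pair $w_1,w_2$ can be replaced by subtrees of depth at most $N$, leaving all other words and lengths unchanged, so that $\mathcal L-\mathcal H\mathcal D$ decreases by at least $\delta(p(w_1)+p(w_2))$.*

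*Proof.* Put

$$q=p(w_1)+p(w_2),\quad B=2^{-l(w_1)}+2^{-l(w_2)},\quad \alpha_i=\frac{p(w_i)}q,\quad\beta_i=\frac{2^{-l(w_i)}}B.$$

The real lengths $t_i=-\log(\alpha_iB)\ge0$ also have Kraft sum $B$. Using them would save

$$\sum_{i=1}^2p(w_i)(l(w_i)-t_i)=q\sum_{i=1}^2\alpha_i\log\frac{\alpha_i}{\beta_i}.\tag{8}$$

The ratio $\beta_1/\beta_2$ is an integer power of two. The ratio $\alpha_1/\alpha_2$ is not, and it lies in a finite set determined by $k$ and the source. Therefore the divergence on the right of (8) is at least $2\delta$, for some $\delta>0$ depending only on $k$ and the source.

Attach at $w_i$ the dictionary of Lemma 5 for $t_i$ and $\delta$, giving $w_iv$ the length $l(v)$ from that lemma. The Kraft sum does not increase, and at most $\delta q$ of the saving is lost. ∎

### C. Excluding Light Words

**Lemma 7.** *Under the hypotheses of Theorem 3, if $M$ is sufficiently large and $M^{-\sigma}/2\le\eta\le M^{-\sigma}$, then no $\eta$-optimal code has a light word.*

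*Proof.* Choose $s$ and $k$ from Lemma 3 with $1<1/s<\sigma$. Take $\delta$ and $N$ from Lemma 6, and put $K=2m^N$. Both $h$ and $\ell'$ are $O(\log M)$. By (2) and (3),

$$\mathcal H-o(1)\le\rho_\eta\le\lceil\log m\rceil.\tag{9}$$

Suppose that an $\eta$-optimal code has a light word $y$. By Lemma 1 we may take the code to be normal. By Lemma 4 it has a $k$-mismatched pair with $p(w_i)\ge p_{\min}^kM^{-1/s}$. We make two changes and follow $\mathcal L_\eta-\rho_\eta\mathcal D$, which is initially zero.

First, let $z$ be $y$ with its last $K$ letters removed. For large $M$ this is a nonempty string, and $p(z)\le\eta p_{\min}^{-K}<p(w_i)$. Thus $z$ is not a prefix of $w_1$ or $w_2$. Delete everything below $z$, and give $z$ the codeword of $y$. This removes at least $K$ internal nodes and increases $\mathcal L_\eta-\rho_\eta\mathcal D$ by at most

$$p(z)(\ell'+\rho_\eta h)=O(M^{-\sigma}\log M).\tag{10}$$

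Second, apply Lemma 6 to $w_1,w_2$. This adds at most $K$ internal nodes. All nodes involved have probability at least $p_{\min}^{k+N}M^{-1/s}$, so they are heavy for large $M$. With $q=p(w_1)+p(w_2)$, the value of $\mathcal D$ increases by at most $Nq$. By (9), $\mathcal L_\eta-\rho_\eta\mathcal D$ decreases by at least

$$(\delta-o(1))q=\Omega(M^{-1/s}).\tag{11}$$

The resulting code is $\eta$-admissible. Since $\sigma>1/s$, the gain (11) exceeds the loss (10). Hence $\mathcal L_\eta-\rho_\eta\mathcal D<0$, contrary to the definition of $\rho_\eta$. ∎

*Proof of Theorem 3.* For (a), take $\eta=M^{-\sigma}$. Lemma 7 and Theorem 1 give $\rho_\eta=\rho^*$. By (5), the truncation of any optimal code is then $\eta$-optimal. It has no light word by Lemma 7, so neither does the original code.

For (b), Lemma 7 shows that, for large $M$, Algorithm 1 only tries values $\eta\ge M^{-\sigma}/2$. There are $O(\log M)$ of them. For each, (6) gives $h,\ell,\nu\le(\log M)^{O(1)}$, and Theorem 2 gives the stated time. For a generic source, take $\sigma=1.01$. ∎

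The constants $k$, $N$ and $K$ occur only in the analysis. Algorithm 1 does not need to know them.

### D. Exceptional Sources

For exceptional sources we do not prove that exact optimization takes polynomial time. We can, however, approximate the redundancy itself to any relative accuracy.

**Corollary 2.** *For every fixed source, a code with at most $M$ words and redundancy at most $(1+\varepsilon)(\rho^*-\mathcal H)$ can be found in time polynomial in $M$ and $1/\varepsilon$.*

*Proof.* Theorem 3 covers sources that are not exceptional, and a dyadic source has a single-letter code of redundancy zero. In the remaining case the probabilities have a common denominator $q$. Every letter has phase $0$ or $\theta(b)$, where $b$ is a letter of irrational phase.

An optimal code has a word $w$ that starts with $b$ and has at most $1+\log M$ letters. Its phase is a positive multiple of $\theta(b)$, so $p(w)\ne2^{-l(w)}$. If $2^{-l(w)}<p(w)/2$, the two numbers differ by at least $p(w)/2$. Otherwise they differ by at least $q^{-|w|}2^{-l(w)}\ge q^{-|w|}p(w)/2$. In both cases the difference is at least $q^{-2|w|}/2$.

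An optimal code has Kraft sum $1$. Pinsker's inequality, (2) and $\mathcal D\le M$ now give $\rho^*-\mathcal H\ge M^{-c}$ for a constant $c$. Apply Corollary 1 with accuracy $\varepsilon M^{-c}$. ∎

## V. Hardness When the Source Is Part of the Input

**Theorem 4.** *Given a finite alphabet with rational probabilities, an integer $M$ in unary and a rational $\rho_0$, deciding whether $\rho^*\le\rho_0$ is NP-complete.*

A dictionary with its Huffman lengths is a certificate, so the problem is in NP. For hardness we reduce from the following problem: given positive integers $d_1,\dots,d_n,T$ and $1\le k\le n$, do exactly $k$ of the $d_i$ add up to $T$? It contains equal-cardinality Partition, and so is NP-complete [15, SP12]. Notation introduced in this section is local to it.

The source will be nearly dyadic. Splitting its $i$th item letter will create a demand for $d_i$ units of Kraft sum, and exactly $T$ units will be cheaply available. This arrangement is modeled on the cardinality-constrained knapsack problem [16].

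### A. The Source

Let $U=2^u$ be the least power of two exceeding $T$ and all $d_i$. Add $U$ to every $d_i$ and $kU$ to $T$. The answer is unchanged, and now $U\le d_i<2U$ and $T\le2nU$.

Let $F=2^f$ be the least power of two with $F\ge100n^3$, and put

$$\gamma=\frac1{100n},\qquad G=c(nf+u),\qquad\xi=2^{-G},\qquad\omega=\xi^{4n+1},$$

where $c$ is a sufficiently large absolute integer constant.

Each letter $x$ has probability $p(x)=\lambda(x)Q(x)$, where $Q(x)=2^{-\kappa(x)}$ with integer $\kappa(x)$. In the table, a *term* of a number is a power of two in its binary expansion.

| Letters | $Q$ | $\lambda$ |
|---|---|---|
| Items $a_i$, $1\le i\le n$ | $\xi^{3n+1-i}$ | $3/2+\gamma U/d_i$ |
| Group $B_i$: $F$ letters for each term $2^j$ of $d_i$ | $2^j\xi^{n+i}/F$ | $1$ |
| Supply $S$: one letter for each term $2^j$ of $T$ | $2^{j+1}\omega$ | $3/4-\gamma/2$ |
| Padding $Z$: one letter for each term of $1/F-Q_0$ | that term | $1-\gamma$ |
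| $F-1$ fillers | $1/F$ | $\lambda_0$ |

Here $Q_0\le\xi$ is the total $Q$ of the first three rows, so that $\sum_xQ(x)=1$. Every letter has $\omega\le Q(x)\le1/F$, and

$$Q(a_i)Q(B_i)=d_i\omega,\qquad Q(S)=2T\omega.$$

Choose $\lambda_0$ so that $\sum_xp(x)=1$. Then $(1-1/F)(\lambda_0-1)$ is within $\xi$ of $\gamma/F$. Hence $1\le\lambda_0\le1+2\gamma/F$ and $\lambda_0^{n+1}\le1+\gamma/10$.

Set $M=1+(k+1)(m-1)$. A dictionary may then have at most $k$ internal nodes besides the root, and its words have at most $n+1$ letters. The construction has polynomial size.

Extend $Q$ and $\lambda$ multiplicatively to strings, and $\kappa$ additively. For a code, define

$$j(w)=\kappa(w)-l(w),\qquad\Gamma=\sum_{w\in W}p(w)j(w).$$

By (1), its rate is $\bar\kappa-\Gamma/\mathcal D$, where $\bar\kappa=\sum_xp(x)\kappa(x)$. Since $Q(W)=1$, the Kraft inequality reads

$$\sum_{w\in W}Q(w)(2^{j(w)}-1)\le0.\tag{12}$$

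Finally, put $\Gamma^*=\gamma\omega(T+kU)$ and $\rho_0=\bar\kappa-\Gamma^*+\gamma\omega/8$.

### B. Instances with a Solution

Suppose that $|I|=k$ and $\sum_{i\in I}d_i=T$. Make the root and the items $a_i$, $i\in I$, internal. Set $j=1$ on the words $a_ib$ with $i\in I$ and $b\in B_i$. Set $j=-1$ on the single-letter words in $S$, and $j=0$ elsewhere.

Then (12) holds with equality, and

$$\Gamma=\sum_{i\in I}d_i\omega\left(\frac32+\frac{\gamma U}{d_i}\right)-2T\omega\left(\frac34-\frac\gamma2\right)=\Gamma^*.$$

Since $\mathcal D\le1+\xi$ and $\xi\Gamma^*\le\gamma\omega/8$, the rate is at most $\rho_0$.

### C. Instances without a Solution

We show that every code with at most $M$ words has $\Gamma<\Gamma^*-\gamma\omega/8$. The right side is positive and $\mathcal D\ge1$, so this gives $\rho^*>\rho_0$.

Call a word *negligible* if $Q(w)\le\omega\xi^{1/2}$. By the table, a word is negligible if it contains any of the following:

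- two letters that are items or supply letters;
- an item and two group letters;
- $a_i$ and a letter of $B_{i'}$ with $i'>i$.

Every word that is not negligible therefore belongs to one of four classes.

1. A *seller* contains one supply letter and no item. It has $3/4-2n\gamma\le\lambda\le3/4-\gamma/4$.
2. A *buyer* consists, in any order, of some $a_i$, one letter of $B_i$ and possibly fillers. It has $3/2+\gamma/2\le\lambda\le3/2+2\gamma$.
3. A *large word* consists of some $a_i$, at most one letter from the groups $B_{i'}$ with $i'<i$, and possibly fillers. Its $\lambda$ obeys the bounds for a buyer, and $Q\ge\omega\xi^{-1}F^{-n}\ge\omega\xi^{-1/2}$.
4. A *neutral word* contains no supply letter, and either no item or both an item and a padding letter. It has $0.98\le\lambda\le3/2-\gamma/4$.

The last upper bound follows from $(3/2+\gamma)(1-\gamma)(1+\gamma/10)\le3/2-\gamma/4$.

For $0<t\le2$, put $\varphi_t(\lambda,j)=\lambda j-t(2^j-1)$. This function is concave in $j$, and an integer $j$ maximizes it over the integers exactly when $t2^{j-1}\le\lambda\le t2^j$. By (12),

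$$\Gamma\le\sum_{w\text{ not negligible}}Q(w)\varphi_t(\lambda(w),j(w))+\frac{\gamma\omega}{100}.\tag{13}$$

Indeed, $j(w)\le\kappa(w)$, so the negligible words contribute at most

$$M\omega\xi^{1/2}\big(2^{n+1}(n+1)(4n+1)G+2\big).$$

This is below $\gamma\omega/100$ for large $c$, because $M$ is bounded by a fixed polynomial in $G$.

Suppose first that some large word has $j\ge1$, and take $t=7/4$. That word has $\varphi_t\le-1/5$. Every other non-seller in (13) has $\varphi_t\le0$. Sellers have $\varphi_t\le1$ and total $Q$ at most $(n+1)Q(S)$. Thus

$$\Gamma\le-\omega\xi^{-1/2}/5+2(n+1)T\omega+\gamma\omega/100<0.$$

We may now assume that all large words have $j\le0$. For either value $t=3/2\pm\gamma/4$, large and neutral words have $\varphi_t\le0$. The maximizing $j$ is $1$ for buyers and $-1$ for sellers. Choosing the better sign in (13) gives

$$\Gamma\le\Psi-\frac\gamma4|E|+\frac{\gamma\omega}{100},\tag{14}$$

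where

$$\Psi=\sum_{\text{buyers}}Q(w)\left(\lambda(w)-\tfrac32\right)+\sum_{\text{sellers}}Q(w)\left(\tfrac34-\lambda(w)\right),\qquad E=Q(\text{buyers})-\tfrac12Q(\text{sellers}).$$

If the internal nodes are the root and $k$ items $a_i$, $i\in I$, then $\Psi=\Gamma^*$ and $E=\omega(\sum_{i\in I}d_i-T)$. There is no solution, so $|E|\ge\omega$, and (14) gives the required bound.

Otherwise at most $k-1$ of the single-letter strings $a_i$ are internal. We bound the two sums in $\Psi$ separately.

The buyers with parent $a_i$ contribute at most $\gamma U\omega$ in total. Any other parent of a buyer is one of at most $n$ non-root internal nodes, and its buyer children have total $Q$ at most $2U\omega/F$. To see this, distinguish three cases:

- If the parent contains both the item and the group letter, its own $Q$ obeys this bound.
- If it lacks the item, it has only one buyer child, whose $Q$ obeys the bound.
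- If it lacks the group letter, it contains a filler, and the total is at most $d_i\omega/F$.

These other buyers thus contribute at most $4n\gamma U\omega/F$.

The sellers that start with a supply letter and contain no padding have $\lambda\ge3/4-\gamma/2$. They contribute at most $\gamma T\omega$. Every other seller has a prefix $vx$, with $v$ a non-root internal node, such that either $x\in S$, or $v$ starts with a supply letter and $x\in Z$. For each $v$, each alternative accounts for total $Q$ at most $2T\omega/F$. These sellers therefore contribute at most

$$\frac{4nT\omega}F\cdot2n\gamma\le\frac{16n^3\gamma U\omega}F.$$

Since $F\ge100n^3$, we obtain

$$\Psi\le\gamma\omega\big(T+(k-1)U+U/5\big)=\Gamma^*-\tfrac45\gamma U\omega.$$

Together with (14), this proves Theorem 4. ∎

## VI. Examples

### A. Binary and Ternary Sources

A binary source $(p,1-p)$ with $p\le1/2$ is exceptional exactly when $p=2^{-j}$ or $p=1/(2^j+1)$ for an integer $j\ge1$. Algorithm 1 takes polynomial time for every other fixed $p$.

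The two sources used in [8] to illustrate pruning are $(0.9,0.1)$ and $(0.7,0.2,0.1)$. Both are generic, because logarithms of distinct primes are linearly independent over $\mathbb Q$. Their optimal codes are thus found in time $O(M^{3.5})$.

For a small run, take $p(a)=0.9$, $p(b)=0.1$ and $M=3$. For $\eta=1/2$, $1/4$ and $1/8$, step 2 returns the dictionary $\{aa,ab,b\}$. Only $aa$ is heavy, and $\rho_\eta=0.81/1.9$. For $\eta=1/16$ it returns the same dictionary with lengths $1,2,2$. All words are now heavy, which certifies that $\rho^*=1.19/1.9$.

### B. Limited Word Length and Prescribed Words

Suppose that words are limited to $\Lambda$ letters, so that we may take $M\le m^\Lambda$. Set $\eta=p_{\min}^\Lambda$ and restrict $\mathcal T$ to strings of at most $\Lambda$ letters. No word is light, and the proofs of Lemma 1 and Theorem 2 apply unchanged. The best code is found in time $2^{O(\Lambda)}$ for every fixed source, including the exceptional ones. The number of dictionaries of this depth is doubly exponential in $\Lambda$.

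A prefix-free set $X$ of words can also be prescribed. It suffices to forbid the internal-node arc at members of $X$ and the word arcs at their proper prefixes. This computes exactly the redundancy that $\mathcal R_{\min}(X,\Lambda)$ in [8] bounds from below.

## VII. Conclusions

For every fixed memoryless source that is not exceptional, an optimal V2V code can be constructed in time polynomial in its table size. For generic sources the time is $O(M^{3.5})$, and every word of an optimal code has probability at least $M^{-1-o(1)}$. When the source and its alphabet are part of the input, the problem is NP-complete but has a fully polynomial approximation scheme.

The bounds for fixed sources are asymptotic. Their constants may be large, and we have not measured the algorithm's practical speed. Two questions remain open: whether exact optimization is polynomial for all exceptional sources, and whether it is polynomial when the alphabet size is fixed but the probabilities are part of the input.

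## References

[1] D. A. Huffman, "A method for the construction of minimum-redundancy codes," *Proc. IRE*, vol. 40, 1952.

[2] B. P. Tunstall, *Synthesis of Noiseless Compression Codes*, Ph.D. dissertation, Georgia Institute of Technology, 1967.

[3] G. L. Khodak, "Bounds of redundancy estimates for word-based encoding of sequences produced by a Bernoulli source" (in Russian), *Probl. Peredachi Inf.*, vol. 8, 1972.

[4] F. Fabris, "Variable-length-to-variable-length source coding: A greedy step-by-step algorithm," *IEEE Trans. Inf. Theory*, vol. 38, 1992.

[5] J. Senecal, M. Duchaineau, and K. I. Joy, "Length-limited variable-to-variable length codes for high-performance entropy coding," in *Proc. Data Compression Conf.*, 2004.

[6] Y. Bugeaud, M. Drmota, and W. Szpankowski, "On the construction of (explicit) Khodak's code and its analysis," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[7] H. Kirchhoffer, D. Marpe, H. Schwarz, and T. Wiegand, "Properties and design of variable-to-variable length codes," *ACM Trans. Multimedia Comput. Commun. Appl.*, vol. 14, 2018.

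[8] I. Blanes, M. Hernández-Cabronero, J. Serra-Sagristà, and M. W. Marcellin, "Lower bounds on the redundancy of Huffman codes with known and unknown probabilities," arXiv:1809.05454.

[9] N. Merhav, "Statistics of the compression ratio of a variable-to-variable code: Exact moments and asymptotic behavior," arXiv:2607.14676, 2026.

[10] G. O. H. Katona and T. O. H. Nemetz, "Huffman codes and self-information," *IEEE Trans. Inf. Theory*, vol. 22, 1976.

[11] D. S. Johnson and K. A. Niemi, "On knapsacks, partitions, and a new dynamic programming technique for trees," *Math. Oper. Res.*, vol. 8, 1983.

[12] W. Dinkelbach, "On nonlinear fractional programming," *Management Sci.*, vol. 13, 1967.

[13] T. Radzik, "Newton's method for fractional combinatorial optimization," in *Proc. 33rd IEEE Symp. Foundations of Computer Science*, 1992.

[14] F. Spitzer, "A combinatorial lemma and its application to probability theory," *Trans. Amer. Math. Soc.*, vol. 82, 1956.

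[15] M. R. Garey and D. S. Johnson, *Computers and Intractability*. Freeman, 1979.

[16] I. R. de Farias Jr. and G. L. Nemhauser, "A polyhedral study of the cardinality constrained knapsack problem," *Math. Program.*, vol. 96, 2003.
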